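# Smooth Monotone Vector Fields on Complete Riemannian Manifolds Are Restrictions of Monotone Operators in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth vector field is called monotone-transformable if it is monotone for some complete Riemannian metric. We prove that this happens if and only if a closed embedding into a Hilbert space turns the field into the restriction of a maximal monotone operator. Nothing is assumed about the singularities of the field. On a manifold of bounded geometry, one isometric embedding serves all monotone fields at once. For a Hadamard manifold, bounded geometry is also necessary for a smooth embedding with this property, and the target can be finite dimensional only in the flat case. The operator can be chosen, non-constructively, so that the classical proximal point algorithm determines a singularity, provided that one exists and that the field is strictly monotone, or is a gradient, or lives on a Hadamard manifold.

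## 1 Introduction

Monotonicity of an operator depends on the geometry in which it is measured. S. Z. Németh [19] defined monotone vector fields on Riemannian manifolds. Da Cruz Neto, Ferreira, Lucambio Pérez and Németh [7] showed that several non-monotone problems become monotone under a suitable complete metric, and solved them by a proximal point method on Hadamard manifolds. They asked whether Rockafellar's method [21] reaches more general manifolds. Much of the theory of monotone operators has since been rebuilt on Hadamard manifolds; see for instance [16].

The problems in question have the form

$$\text{find } p\in M \text{ with } X(p)=0, \tag{1}$$

where $X$ is a smooth vector field on a manifold $M$. We call $X$ *monotone-transformable* if it is monotone for some complete Riemannian metric. Most examples in [7] are classical monotone operators written in other coordinates. It is natural to ask what the whole class is, and how far curvature takes it from the classical one.

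Earlier answers concern special problems. Boumal, Criscitiello and Rebjock [4] convexify smooth Polyak–Łojasiewicz functions on contractible manifolds, and Wang and Ye [25] give criteria for convexity with respect to a connection. Kvalheim and Sontag [15] linearize a complete flow on the basin of an asymptotically stable singularity, by a map which need not be smooth at the singularity. Embeddings into linear flows are studied in [14]. In the opposite direction, Kristály, Li, López-Acedo and Nicolae [13] show that several natural affinity properties of the exponential map force a Hadamard manifold to be flat.

The following problem shows both the difficulty and the way around it.

**Problem 1.1.** Let $M$ be the unit disc, with the metric of the Klein model of the hyperbolic plane. Let $P_1,P_2,P_3$ be closed half-planes whose intersection is an ideal triangle. Take a smooth convex function $\psi$ which vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. In (1) let $X$ be the gradient of the convex function $\sum_i\psi(d(\cdot,P_i))$.

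The singularities of $X$ form the triangle, whose complement has three components. The zero set of a maximal monotone operator on $\mathbb R^2$ is convex, and its complement has at most two components. So no homeomorphism onto $\mathbb R^2$ makes Problem 1.1 a classical monotone problem. Consider instead the map

$$\iota(p)=\sqrt{1-|p|^2}\,\big(1,\ p,\ p\otimes p,\ p\otimes p\otimes p,\dots\big)$$

into the Hilbert sum of the tensor powers of $\mathbb R^2$. Summing a geometric series gives $\langle\iota(p),\iota(q)\rangle=1/\cosh d(p,q)$. Hence the chord $\|\iota(p)-\iota(q)\|$ is an increasing function of $d(p,q)$. The flow of $-X$ does not increase distances, so it does not increase chords. This says that $d\iota\circ X\circ\iota^{-1}$ is monotone in the classical sense.

We shall show that this phenomenon needs no symmetry and no sign of the curvature.

- Every manifold of bounded geometry has a smooth isometric embedding into a Hilbert space in which the chord is a nondecreasing function of the Riemannian distance (Theorem 1). Under it, Riemannian and classical monotonicity coincide (Theorem 2). This covers all the manifolds used in [7], including the cone of positive definite matrices.
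- A Hadamard manifold has a smooth embedding which makes all its monotone fields classically monotone if and only if it has bounded geometry. The target can be finite dimensional only if the manifold is flat (Theorem 3).
- On an arbitrary manifold, a smooth field is monotone-transformable if and only if it is the restriction of a maximal monotone operator to a closed invariant submanifold of a Hilbert space (Theorem 4).

Embeddings in which the chord depends only on the distance go back to von Neumann and Schoenberg [20] for the line. They are known for hyperbolic spaces [9] and for harmonic manifolds [24]. The heat kernel embeddings of [3] exist on all closed manifolds, but are only asymptotically isometric. The kernels $e^{-\lambda d^2}$ are positive definite for all $\lambda>0$ only in the flat case [10]. Closest to our method is [11], where positivity of $e^{-\lambda d}$ for large $\lambda$ is studied through operator estimates. That kernel is not differentiable on the diagonal, so it does not transport vector fields. We use an infinite mixture of Gaussians, in which the defect of positivity of each term is absorbed by narrower terms.

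Finally, suppose that a monotone field on a complete manifold has a singularity. We choose the operator so that the weak limit of Rockafellar's sequence determines a singularity, when the field is strictly monotone or a gradient, or the manifold is Hadamard (Theorem 5). This gives a structural answer to the question of [7]. It is not a numerical method, because the operator is obtained non-constructively.

## 2 Basic Concepts

This section fixes notation and lists the known results that we use. For Riemannian geometry see [22]. Manifolds are finite dimensional, connected and without boundary. Metrics, vector fields and embeddings are $C^\infty$, and Hilbert spaces are real. An *embedding* is an immersion which is a homeomorphism onto its image. It is *closed* if its image is closed.

A vector field $X$ on $(M,g)$ is *monotone* if $t\mapsto\langle X(\gamma(t)),\gamma'(t)\rangle$ is nondecreasing for every geodesic $\gamma$. Equivalently, the Lie derivative $L_Xg$ is positive semidefinite. The field is *strictly monotone* if these functions are strictly increasing for nonconstant $\gamma$. Gradients of convex functions are monotone.

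Let $X$ be monotone, let $g$ be complete, and let $\varphi_t$ be the flow of $-X$. For $t\ge0$ the differential $d\varphi_t$ does not increase lengths. In particular the speed of an orbit does not increase. So $\varphi_t$ is defined for all $t\geq 0$, and

$$d(\varphi_tp,\varphi_tq)\le d(p,q). \tag{2}$$

Całka [6] proved that, for a nonexpansive self-map of a metric space with compact closed balls, an orbit with a bounded subsequence is bounded. Applying this to $\varphi_1$, we see that either all forward orbits are bounded, or all of them tend to infinity. A point $p$ is *recurrent* if $\varphi_{t_i}p\to p$ for some $t_i\to\infty$.

A complete manifold has *bounded geometry* if its injectivity radius is positive and the curvature tensor and each of its covariant derivatives are bounded. Compact manifolds and homogeneous manifolds are examples. Call a family of charts *uniform* if $g_{ij}$, $g^{ij}$ and their derivatives of each order are bounded independently of the chart. We use the following standard facts; see [8] for the estimates in normal coordinates.

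- If every point is the centre of a chart onto the unit ball, and these charts are uniform, then $M$ has bounded geometry.
- If $M$ has bounded geometry, there is $r_1>0$, smaller than the injectivity radius, such that the normal charts of radius $r_1$ are uniform. We take $r_1$ so small that every ball $B(q,r_1)$ is strongly convex and $d^2(q,\cdot)$ is strictly convex on it.
- On a Hadamard manifold of bounded geometry, the normal charts of any fixed radius are uniform.

Let $\mathcal H$ be a Hilbert space. A set $T\subset\mathcal H\times\mathcal H$ is a *monotone operator* if $\langle y-y',x-x'\rangle\ge0$ for all $(x,y),(x',y')\in T$. Every monotone operator has a maximal monotone extension. By Minty's theorem, $T\mapsto(I+T)^{-1}$ is a bijection from the maximal monotone operators onto the firmly nonexpansive maps $\mathcal H\to\mathcal H$; see [2]. Rockafellar [21] proved that if a maximal monotone $T$ has a zero and $0<\lambda_k\le\tilde\lambda$, then the *proximal sequence*, defined by

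$$\lambda_k(z_k-z_{k+1})\in T(z_{k+1}), \tag{3}$$

converges weakly to a zero of $T$.

A symmetric kernel $K$ on $M\times M$ is *positive definite* if all matrices $(K(p_i,p_j))$ are positive semidefinite. There is then a Hilbert space $\mathcal H$ of functions on $M$ in which the functions $\iota(p)=K(p,\cdot)$ span a dense subspace and $z(p)=\langle z,\iota(p)\rangle$. A function $f$ belongs to $\mathcal H$ if $K(p,q)-\varepsilon f(p)f(q)$ is positive definite for some $\varepsilon>0$ [1]. If $K$ is smooth, then $\mathcal H$ is separable and $\iota$ is smooth [23, Section 4.3].

## 3 Positive Definite Functions of the Distance

In this section $M$ has bounded geometry and dimension $n$. We write $\Delta\ge0$ for the self-adjoint Laplacian on $L^2(M)$. A bounded operator $B$ on $L^2(M)$ is called *smoothing* if $(1+\Delta)^NB$ is everywhere defined and bounded for every $N$.

Fix $r_0\in(0,r_1)$ and a smooth even function $\chi\geq0$ which equals $1$ near $0$, is nonincreasing on $[0,\infty)$, and is positive exactly on $(-r_0,r_0)$. Put

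$$e_t(s)=(4\pi t)^{-n/2}e^{-s^2/4t}.$$

Let $G_t$ be the self-adjoint operator with kernel $(\chi e_t)(d(p,q))$. It need not be positive, but it is close to the heat operator, which is.

**Lemma 1.** For every integer $N\geq0$ there is $C_N$ such that

$$\big\|(1+t\Delta)^N(G_t-e^{-t\Delta})\big\|\le C_N\,t,\qquad 0<t\le1.$$

*Proof.* Let $R_t$ be the operator with kernel $R_t(p,q)=(\partial_t+\Delta_p)(\chi e_t)(d(p,q))$. Fix $q$, use normal coordinates $x$ centred at $q$, and put $\theta=\sqrt{\det g_{ij}}$. The formula for the Laplacian of a radial function gives

$$(\partial_t+\Delta)\,e_t(|x|)=\frac{x\cdot\nabla\log\theta}{2t}\,e_t(|x|).$$

Since $\nabla\theta(0)=0$, we have $x\cdot\nabla\log\theta=\sum x_ix_j\alpha_{ij}(x)$, where the $\alpha_{ij}$ and their derivatives are bounded independently of $q$. The terms of $R_t(p,q)$ which contain a derivative of $\chi$ are supported where $|x|$ is bounded below, and there $e^{-|x|^2/8t}$ absorbs any negative power of $t$. Consequently, the $x$-derivatives of $R_t(p,q)$ of order $m$ are bounded by a constant times $t^{-(n+m)/2}e^{-|x|^2/8t}$. Therefore

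$$\big|(1+t\Delta_p)^NR_t(p,q)\big|\le C_N'\,t^{-n/2}e^{-d^2(p,q)/8t},$$

and the left side vanishes for $d(p,q)\ge r_0$. By Schur's test,

$$\|(1+t\Delta)^NR_t\|\le C_N'',\qquad 0<t\le1. \tag{4}$$

For $f\in C_c^\infty(M)$, the functions $G_tf$ are smooth, have support in a fixed compact set, and tend uniformly to $f$ as $t\to0$. Duhamel's formula gives

$$G_tf-e^{-t\Delta}f=\int_0^te^{-(t-s)\Delta}R_sf\,ds.$$

Apply $(1+t\Delta)^N$. For $s\le t/2$, use the bound $\|(1+t\Delta)^Ne^{-(t-s)\Delta}\|\le\sup_{x\geq0}(1+x)^Ne^{-x/2}$ and (4) with $N=0$. For $s\ge t/2$, use $\|(1+t\Delta)^N(1+s\Delta)^{-N}\|\le2^N$ and (4). In both ranges the integrand has norm at most a constant times $\|f\|$. □

**Lemma 2.** Let $B$ be self-adjoint and smoothing. There is a positive nonincreasing function $h$ on $[0,\infty)$, with $h(x)=O(x^{-N})$ at infinity for every $N$, such that

$$B\le h(\Delta)\qquad\text{and}\qquad G_t\ge e^{-t\Delta}-t\,h(t\Delta)\quad(0<t\le1).$$

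*Proof.* Let $(E,t)$ be either $(B,1)$ or one of the pairs $\big(t^{-1}(G_t-e^{-t\Delta}),\,t\big)$. By Lemma 1 there are constants $C_N\ge1$ with $\|(1+t\Delta)^NE\|\le C_N$ for all these pairs. Define

$$w(x)=\sum_{N\ge0}\frac{(1+x)^N}{2^{N+1}\,N!\;C_N},\qquad h=\frac1w.$$

By the spectral theorem and monotone convergence, $A=w(t\Delta)E$ is everywhere defined and $\|A\|\le1$. Since $E$ is self-adjoint,

$$E^2=EE^*=h(t\Delta)AA^*h(t\Delta)\le h(t\Delta)^2.$$

The square root is operator monotone, so $\pm E\le|E|\le h(t\Delta)$. □

The next lemma compensates the error at each time by heat operators at smaller times. The factor $t$ in Lemma 2 makes the coefficients decay faster than any geometric sequence.

**Lemma 3.** Let $h$ be as in Lemma 2 and put $t_j=2^{-j}$. There are numbers $a_j>0$, $j\ge1$, with $\sum a_jR^j<\infty$ for every $R>0$, such that

$$\sum_{j\ge1}a_j\big(e^{-t_j\lambda}-t_j\,h(t_j\lambda)\big)\ge h(\lambda)\qquad\text{for all }\lambda\ge0.$$

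*Proof.* Put $c_1=e\,h(0)$ and $c_i=e\,h(2^{i-1})$ for $i\ge2$. Then

$$h(x)\le\sum_{i\ge1}c_i\,e^{-t_ix}\qquad(x\geq0). \tag{5}$$

Indeed, the term $i=1$ alone suffices for $x\le2$, and the $i$-th term suffices for $2^{i-1}<x\le2^i$.

The function $c(z)=\sum_{i\geq1} c_iz^i$ is entire, by the decay of $h$, and $c(0)=0$. Hence

$$a(z)=\sum_{m\ge0}c(z)\,c(z/2)\cdots c(z/2^m)$$

converges locally uniformly to an entire function $\sum_{j\ge1}a_jz^j$ with positive coefficients. It satisfies $a(z)=c(z)+c(z)a(z/2)$, that is,

$$a_l=c_l+\sum_{i+j=l}c_i\,a_jt_j.$$

Multiply by $e^{-t_l\lambda}$ and sum over $l$. Using $t_{i+j}=t_it_j$ and (5), we get

$$\sum_la_le^{-t_l\lambda}=\sum_lc_le^{-t_l\lambda}+\sum_ja_jt_j\sum_ic_ie^{-t_it_j\lambda}\ \ge\ h(\lambda)+\sum_ja_jt_j\,h(t_j\lambda).\qquad\square$$

**Proposition 1.** Let $B$ be self-adjoint and smoothing. There is a smooth even function $\kappa_0$, with $\kappa_0''(0)<0$, $\kappa_0'<0$ on $(0,r_0)$ and $\kappa_0=0$ on $[r_0,\infty)$, such that the operator $K_0$ with kernel $\kappa_0(d(p,q))$ satisfies $K_0\ge B$.

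*Proof.* Take $h$ from Lemma 2 and $a_j$ from Lemma 3, and put $\kappa_0=\chi\sum_ja_je_{t_j}$. The $m$-th derivative of $e_{t_j}$ is $O(2^{j(n+m)/2})$, so the series converges uniformly with all its derivatives. The sign conditions hold term by term. The series $K_0=\sum a_jG_{t_j}$ converges in norm, and the two lemmas give

$$K_0\ge\sum_ja_j\big(e^{-t_j\Delta}-t_jh(t_j\Delta)\big)\ge h(\Delta)\ge B.\qquad\square$$

**Theorem 1.** Let $M$ have bounded geometry. There are a smooth even function $\kappa\geq0$, a separable Hilbert space $\mathcal H$ of functions on $M$, and a closed isometric embedding $\iota:M\to\mathcal H$ such that

$$\langle\iota(p),\iota(q)\rangle=\kappa(d(p,q)),\qquad z(p)=\langle z,\iota(p)\rangle \tag{6}$$

for all $p,q\in M$ and $z\in\mathcal H$. They can be chosen so that

**(a)** $\kappa'<0$ on $(0,r_0)$, $\kappa=0$ on $[r_0,\infty)$, and every $f\in C_c^\infty(M)$ is a $C^1$-limit of functions in $\mathcal H$ with supports in a fixed compact set.

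If $M$ is a Hadamard manifold, they can instead be chosen so that

**(b)** $\kappa'<0$ on $(0,\infty)$.

*Proof.* If $B_1,B_2,\dots$ are smoothing, then so is $\sum\varepsilon_iB_i$, provided that $\varepsilon_i>0$ and $\varepsilon_i\|(1+\Delta)^iB_i\|\le2^{-i}$. We use this in both cases.

For (a), take a sequence $f_i\in C_c^\infty(M)$ such that every $f\in C_c^\infty(M)$ is a $C^1$-limit of some of its members with supports in a fixed compact set. The operator $B_i$ with kernel $f_i(p)f_i(q)$ is positive and smoothing. Apply Proposition 1 to $B=\sum\varepsilon_iB_i$ and put $\kappa=\kappa_0$. Then $K_0-\varepsilon_iB_i\ge0$. Testing this inequality on approximations of finite combinations of Dirac masses shows that $\kappa(d(p,q))-\varepsilon_if_i(p)f_i(q)$ is positive definite. Hence $\kappa(d(p,q))$ is positive definite, and its Hilbert space contains every $f_i$.

For (b), take even functions $\beta_i\in C_c^\infty(\mathbb R)$ which are constant near $0$, nonincreasing on $[0,\infty)$, and satisfy $\beta_i'<0$ on $[1/i,i]$. The operator $B_i$ with kernel $\beta_i(d(p,q))$ is smoothing, by Schur's test and the uniformity of the normal charts of each radius. Take the $\varepsilon_i$ so small that, in addition, $\beta=\sum\varepsilon_i\beta_i$ converges uniformly with all its derivatives. Apply Proposition 1 to $B=-\sum\varepsilon_iB_i$ and put $\kappa=\kappa_0+\beta$. As before, $\kappa(d(p,q))$ is positive definite.

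In both cases $\kappa''(0)<0$. Multiplying $\kappa$ by a constant, we arrange that $\kappa''(0)=-1$. The kernel is smooth, because $\kappa(s)$ is a smooth function of $s^2$ and $d^2$ is smooth near the support of the kernel. So Section 2 provides $\mathcal H$ and a smooth map $\iota$ satisfying (6). We have

$$\|\iota(p)-\iota(q)\|^2=2\kappa(0)-2\kappa(d(p,q)).$$

The right side is $d^2+o(d^2)$ as $d=d(p,q)\to0$, so $\iota$ is an isometric immersion. It is also nondecreasing in $d$ and positive for $d>0$. Hence $\iota$ is injective and its inverse is uniformly continuous. Since $M$ is complete, $\iota(M)$ is closed. □

## 4 Problems From the Hilbert Space Viewpoint

For an embedding $\iota:M\to\mathcal H$ and a vector field $X$, write

$$\iota_*X=\big\{(\iota(p),\,d\iota_pX(p)):p\in M\big\}\subset\mathcal H\times\mathcal H.$$

Define $\iota_*A$ in the same way for any subset $A$ of the tangent bundle.

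### 4.1 Manifolds of Bounded Geometry

**Theorem 2.** Let $M$ have bounded geometry and let $\iota$ be as in Theorem 1. If $\gamma:[0,\ell]\to M$ is a minimal unit speed geodesic from $p$ to $q$, then for all $u\in T_pM$ and $v\in T_qM$,

$$\big\langle d\iota_qv-d\iota_pu,\ \iota(q)-\iota(p)\big\rangle=-\kappa'(\ell)\,\big(\langle v,\gamma'(\ell)\rangle-\langle u,\gamma'(0)\rangle\big). \tag{7}$$

A vector field $X$ on $M$ is monotone if and only if $\iota_*X$ is a monotone operator.

*Proof.* The left side of (7) is the derivative of $\frac12\|\iota(p)-\iota(q)\|^2=\kappa(0)-\kappa(d(p,q))$ in the direction $(u,v)$. If $\ell<r_1$, or in case (b), the identity is the first variation formula. If $\ell\ge r_1$ in case (a), both sides vanish.

Since $\kappa'\le0$ on $[0,\infty)$, monotonicity of $X$ implies that of $\iota_*X$. Conversely, suppose that $\iota_*X$ is monotone. By (7), along every unit speed geodesic the function $\langle X(\gamma),\gamma'\rangle$ is nondecreasing on all intervals shorter than $r_0$. Hence it is nondecreasing. □

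On a Hadamard manifold, a set-valued field $A\subset TM$ is called monotone if the last factor in (7) is nonnegative for all $(p,u),(q,v)\in A$ with $p\neq q$; see [16]. No regularity is required of $A$.

**Corollary 1.** Let $M$ be a Hadamard manifold of bounded geometry and let $\iota$ be as in Theorem 1(b). A set $A\subset TM$ is monotone if and only if $\iota_*A$ is monotone. If $A$ is maximal monotone, there is a maximal monotone operator $T$ with

$$A(p)=\{u\in T_pM:\ d\iota_pu\in T(\iota(p))\}\qquad\text{for all }p\in M.$$

*Proof.* The first statement follows from (7), because $\kappa'(\ell)<0$ for all $\ell>0$. For the second, let $T$ be a maximal monotone extension of $\iota_*A$. The right side defines a monotone field which contains $A$, and therefore equals $A$. □

### 4.2 Hadamard Manifolds

On a Hadamard manifold, the form of the embedding and the hypothesis on the geometry are both forced.

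**Theorem 3.** Let $M$ be a Hadamard manifold. There is an embedding $\iota$ of $M$ into a Hilbert space such that $\iota_*X$ is monotone for every monotone field $X$ if and only if $M$ has bounded geometry. For every such embedding, $\|\iota(p)-\iota(q)\|$ is a function of $d(p,q)$. The Hilbert space can be taken finite dimensional if and only if $M$ is flat.

*Proof.* Bounded geometry is sufficient by Theorem 2. If $M$ is flat, an isometry onto $\mathbb R^n$ will do. For the remaining statements we may assume $n\ge2$. Let $\iota$ be such an embedding and put $Q(p,q)=\|\iota(p)-\iota(q)\|^2$. For every monotone $X$,

$$\langle\operatorname{grad}_pQ,X(p)\rangle+\langle\operatorname{grad}_qQ,X(q)\rangle\ge0. \tag{8}$$

Fix $p\ne q$ and a point $a\notin\{p,q\}$. The functions $(\varepsilon+d^2(a,\cdot))^{1/2}$ are smooth and convex. Letting $\varepsilon\to0$, we obtain (8) for $X=\operatorname{grad}d(a,\cdot)$. Now take $a=\exp_q(sv)$, with $v$ an arbitrary unit vector, and let $s\downarrow0$. Then $X(q)=-v$ and $X(p)\to\operatorname{grad}_pd(p,q)$. Thus

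$$\|\operatorname{grad}_qQ\|\le\langle\operatorname{grad}_pQ,\operatorname{grad}_pd\rangle\le\|\operatorname{grad}_pQ\|.$$

The same holds with $p$ and $q$ exchanged, so all these inequalities are equalities. Therefore, off the diagonal of $M\times M$, the gradient of $Q$ is a nonnegative multiple of the gradient of $d$. The positive level sets of $d$ are diffeomorphic to the unit tangent bundle, which is connected. Hence $Q=\sigma(d)$, with $\sigma$ nondecreasing on $[0,\infty)$.

Extend $\sigma$ evenly. For a unit speed geodesic $\gamma$, the curve $c=\iota\circ\gamma$ satisfies

$$\|c(s)-c(t)\|^2=\sigma(s-t). \tag{9}$$

So $\sigma$ is smooth. Applying $\partial_s^m\partial_t^m$ at $s=t=0$ gives $\|c^{(m)}(0)\|^2=\frac12|\sigma^{(2m)}(0)|$ for $m\ge1$. The case $m=1$ shows that, after scaling, $\iota$ is isometric. By polarization, the derivatives of each positive order of $F=\iota\circ\exp_p$ at $0$ are bounded independently of $p$. The same is then true of the Taylor coefficients of $g_{ij}=\langle\partial_iF,\partial_jF\rangle$. The curvature tensor and its covariant derivatives at $p$ are universal polynomials in these coefficients. Since the injectivity radius is infinite, $M$ has bounded geometry.

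Finally, suppose that the target is finite dimensional. By (9), $c$ is an orbit of a one-parameter group of isometries of its affine hull. Hence $c(t)$ is the sum of an almost periodic function and a linear term $tD(u)$, where $u=\gamma'(0)$. We have $D(-u)=-D(u)$, and $\|D(u)\|=L:=\lim_{t\to\infty}\sqrt{\sigma(t)}/t$. If $L=0$, then $c$ returns arbitrarily close to $c(0)$ at arbitrarily large times. This is impossible, because $\sigma$ is nondecreasing and not zero. So $L>0$.

Let $u,v\in T_pM$ be orthonormal. By convexity of the distance, the ratios $d(\exp_ptu,\exp_p(\pm tv))/t$ are nondecreasing in $t$. They tend to $\sqrt2$ as $t\downarrow0$. Therefore

$$\|D(u)\mp D(v)\|=L\lim_{t\to\infty}\frac{d(\exp_ptu,\exp_p(\pm tv))}{t}\ge\sqrt2\,L.$$

The parallelogram law forces equality, so $d^2(\exp_ptu,\exp_ptv)=2t^2$ for all $t>0$. The coefficient of $t^4$ in the expansion of the left side is $-\frac13$ times the sectional curvature of the plane spanned by $u$ and $v$. Hence $M$ is flat. □

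### 4.3 Complete Manifolds

For a single field the hypothesis of bounded geometry can be removed. Every manifold has a metric of bounded geometry [12], even in a prescribed conformal class [18]. We need to find one without destroying monotonicity.

Let $(W,g)$ be complete. Call $r:W\to(0,1]$ a *scale* if the maps $y\mapsto\exp_p(r(p)y)$, $|y|<1$, are charts, and these charts are uniform when the one centred at $p$ is given the metric $r(p)^{-2}g$. If $W$ has bounded geometry, a small constant is a scale.

Every complete $W$ has a scale which is bounded away from zero on compact sets. Indeed, fix $o\in W$. On the set $m-1\le d(o,p)<m$, let $r$ be a constant below half the injectivity radius, so small that the scaled metric is $C^m$-close to the Euclidean one. The derivatives of a given order are then bounded outside a compact set by construction, and on that set by compactness.

**Lemma 4.** Let $r$ be a scale on $(W,g)$. Let $\rho$ be a smooth function with $0\le\rho\le r$ and $\|d\rho\|\le\frac12$, each of whose covariant derivatives is bounded. Then $\rho^{-2}g$ has bounded geometry on each component of $\{\rho>0\}$.

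*Proof.* If $\rho(p)>0$, use the chart $y\mapsto\exp_p(\rho(p)y)$, $|y|<1$. Since $\rho(p)\le r(p)$, these charts are uniform for the metrics $\rho(p)^{-2}g$. On such a chart the function $\rho/\rho(p)$ takes values in $[\frac12,\frac32]$. For $m\geq1$ its $m$-th covariant derivative, measured in the metric $\rho(p)^{-2}g$, has norm $\rho(p)^{m-1}\|\nabla^m\rho\|_g$, which is bounded independently of $p$. Hence the charts are uniform for $\rho^{-2}g=(\rho/\rho(p))^{-2}\rho(p)^{-2}g$. □

**Lemma 5.** Let $X$ be monotone on a complete manifold $M$, with bounded forward orbits. For every $p\in M$ there is $\zeta\in C_c^\infty(M)$ with $\zeta\ge0$, $X\zeta\le0$ and $\zeta(p)>0$.

*Proof.* The set $\Omega$ of limit points of $\varphi_tp$ as $t\to\infty$ is compact and invariant. So it carries an invariant probability measure $\nu$. Take a smooth nonincreasing function $\beta\ge0$ which equals $1$ near $0$ and vanishes beyond a radius smaller than the injectivity radius at all points of $\Omega$. Put

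$$\zeta_0(x)=\int\beta(d(x,a))\,d\nu(a).$$

This function is smooth and compactly supported. By the invariance of $\nu$ and by (2),

$$\zeta_0(\varphi_tx)=\int\beta(d(\varphi_tx,\varphi_ta))\,d\nu(a)\ge\zeta_0(x).$$

Thus $X\zeta_0\le0$. If $\zeta_0(p)>0$ we are done.

Suppose that $\zeta_0(p)=0$. Since $\zeta_0$ is positive on the support of $\nu$, it is positive somewhere on the orbit of $p$. Hence $t\mapsto\zeta_0(\varphi_tp)$ has positive derivative at some $t_1>0$. In particular the orbit is neither constant nor periodic. So its arc over $[0,t_1]$ has a flow box $U\times(-\delta,t_1+\delta)$, with $-X=\partial_t$ and $p=(y_0,0)$. Shrinking the box, we may assume that $\partial_t\zeta_0$ is bounded below by a positive constant on $U\times[t_1,t_1+\delta)$.

Choose nonnegative functions $b\in C_c^\infty(U)$ and $c\in C_c^\infty(-\delta,t_1+\delta)$ with $b(y_0)c(0)>0$ and with $c$ nondecreasing on $(-\delta,t_1]$. For small $\varepsilon>0$, the function $\zeta=\zeta_0+\varepsilon\,b(y)c(t)$ has the required properties. □

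**Proposition 2.** A vector field which is monotone for a complete metric is monotone for some metric of bounded geometry.

*Proof.* Let $X$ be monotone on the complete manifold $(M,g)$. For a positive function $\rho$,

$$L_X(\rho^{-2}g)=\rho^{-2}L_Xg-2\rho^{-3}(X\rho)\,g. \tag{10}$$

So this conformal change preserves monotonicity when $X\rho\le0$.

Suppose first that the forward orbits are bounded. Choose functions $\zeta_1,\zeta_2,\dots$ from Lemma 5 whose positivity sets cover $M$, and a scale $r$ which is bounded away from zero on compact sets. Choose $\varepsilon_j>0$ so that $\varepsilon_j\zeta_j\le2^{-j}r$ and the covariant derivatives of $\varepsilon_j\zeta_j$ of orders $1,\dots,j$ have norm at most $2^{-j-1}$. Then $\rho=\sum\varepsilon_j\zeta_j$ is positive and satisfies $X\rho\le0$. Lemma 4 and (10) give the result.

Suppose now that all forward orbits tend to infinity. By (2), if $p_i\to p$ and $\varphi_{t_i}p_i$ converges, with $t_i\ge0$, then the $t_i$ are bounded. This has two consequences. The relation of lying on the same orbit is closed. Moreover, every point lies on a transversal disc which meets each orbit at most once, since otherwise a limit of returns would give a periodic orbit. Hence the space $N$ of orbits is a Hausdorff manifold, with these discs as charts.

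On the union of the orbits through one disc, the time elapsed from the disc is a smooth function. Combining these functions by a partition of unity on $N$ gives $\tau:M\to\mathbb R$ with $\tau\circ\varphi_t=\tau+t$. Together with the projection to $N$, it identifies $M$ with an open subset of $W=N\times\mathbb R$. This subset is stable under positive translations, and $X=-\partial_\tau$.

Give $N$ a metric of bounded geometry, by the first case applied to the zero field. Let $\bar g$ be the product metric on $W$. Then $L_X\bar g=0$, and $W$ has a constant scale. For each point of $M$ there is a function $\zeta=b(y)c(\tau)\ge0$ which is positive at that point and supported in $M$, where $b\in C_c^\infty(N)$ and $c$ is nondecreasing with compactly supported derivative. It has bounded covariant derivatives and satisfies $X\zeta\le0$. Sum countably many of these functions as before. We obtain $\rho$ with $\{\rho>0\}=M$, to which Lemma 4 and (10) apply with $\bar g$ in place of $g$. □

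We can now describe the whole class of monotone-transformable fields.

**Theorem 4.** For a vector field $X$ on a manifold $M$, the following are equivalent.

1. $X$ is monotone for some complete Riemannian metric.
2. $X$ is monotone for some metric of bounded geometry.
3. There are a closed embedding $\iota$ of $M$ into a separable Hilbert space and a maximal monotone operator $T$ such that $d\iota_pX(p)\in T(\iota(p))$ for all $p\in M$.

In item 3, the solution of $z'\in-T(z)$ with $z(0)=\iota(p)$ is $\iota(\varphi_tp)$. In particular $\iota(M)$ is invariant under the semigroup generated by $T$.

*Proof.* Item 1 implies item 2 by Proposition 2. Item 2 implies item 3 by Theorem 2, with $T$ any maximal monotone extension of $\iota_*X$.

Assume item 3 and let $g$ be the metric induced by $\iota$. A Cauchy sequence for $g$ has a Cauchy image in the Hilbert space. Since $\iota$ is a closed embedding, the sequence converges in $M$. So $g$ is complete. Put $V(p)=d\iota_pX(p)$. For a curve $c$ with $c(0)=p$ and $c'(0)=u$,

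$$\tfrac12(L_Xg)(u,u)=\langle dV_pu,d\iota_pu\rangle=\lim_{s\to0}\frac{\langle V(c(s))-V(p),\ \iota(c(s))-\iota(p)\rangle}{s^2}\ge0.$$

This proves item 1. The curve $\iota(\varphi_tp)$ solves $z'\in-T(z)$, and solutions are unique because $T$ is monotone. □

### 4.4 Example

The Hilbert space in Theorem 4 cannot be replaced by a Euclidean space of any dimension, even when $X$ has singularities. The obstruction is the one familiar from equivariant embeddings [17].

Let the circle act on $\mathbb R^3$ by rotation about an axis. Take a locally finite family of disjoint invariant solid tori $V_2,V_3,\dots$ away from the axis. Replace $V_m$ by $D^2\times S^1$, with the action $(w_1,w_2)\mapsto(e^{it}w_1,e^{imt}w_2)$. Both actions are free on the boundary torus, so the gluing can be done equivariantly. We obtain a $3$-manifold $M$ with a circle action which has fixed points and, for every $m\geq2$, an orbit of least period $2\pi/m$. Its generator $X$ is a Killing field for a complete invariant metric, and hence is monotone.

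Suppose that $\iota_*X$ is monotone for an embedding $\iota:M\to\mathbb R^N$. The functions $\|\iota(\varphi_tp)-\iota(\varphi_tq)\|$ are nonincreasing and periodic, hence constant. So the action extends to an isometric circle action on the affine hull of $\iota(M)$. Such an action has only finitely many least periods, which is a contradiction.

## 5 The Proximal Point Algorithm

An arbitrary maximal monotone extension of $\iota_*X$ may have zeros which carry no information about problem (1). In this section we select an extension whose nonzero zeros locate recurrent points of $X$.

Throughout, $X$ is monotone on a complete manifold $(M,g)$ and has a singularity $p_*$. By Proposition 2, fix a metric $g'$ of bounded geometry for which $X$ is monotone; if $g$ has bounded geometry, take $g'=g$. Distances refer to $g'$ unless stated otherwise. Let $\kappa$, $\mathcal H$ and $\iota$ be given by Theorem 1(a) for $g'$.

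Put $V(p)=d\iota_pX(p)$. Differentiating (6) gives

$$\langle V(p),\iota(p)\rangle=0,\qquad\langle z,V(p)\rangle=(Xz)(p)\quad(z\in\mathcal H). \tag{11}$$

Every $z\in\mathcal H$ is a uniform limit of compactly supported functions, so it vanishes at infinity. Since $\|\iota(p)\|$ is constant, the points $p$ which minimize $\|z-\iota(p)\|$ are the maximum points of the function $z$.

### 5.1 Choice of the Operator

Consider the cone

$$\Gamma=\{(r\iota(p),rV(p)):\ p\in M,\ r\ge0\}.$$

It is a monotone operator, by Theorem 2 and the identity

$$\langle rV(p)-sV(q),\ r\iota(p)-s\iota(q)\rangle=rs\,\langle V(p)-V(q),\ \iota(p)-\iota(q)\rangle,$$

which follows from (11). Let $Z$ be the set of those $z\in\mathcal H$ for which $(z,0)$ lies in the closed convex hull of $\Gamma$.

**Lemma 6.** There is a maximal monotone operator $T\supset\Gamma$ with $T^{-1}(0)\subset Z$.

*Proof.* We first show that for each $z\notin Z$ some maximal monotone extension of $\Gamma$ omits $(z,0)$. If $\langle z,V(p)\rangle>0$ for some $p$, then every extension omits it, by (11). So assume that $\langle z,V(p)\rangle\le0$ for all $p$. Separating $(z,0)$ from the closed convex hull of $\Gamma$, which is a cone, we find $a,b\in\mathcal H$ with

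$$\langle b,z\rangle>0,\qquad\langle b,\iota(p)\rangle+\langle a,V(p)\rangle\le0\quad\text{for all }p.$$

Put $x=\frac12z+\varepsilon a$ and $y=\varepsilon b$. For small $\varepsilon>0$ we have $\langle y,x\rangle>0$ and $\langle y,x-z\rangle<0$. Moreover, for all $p$ and all $r\geq0$,

$$\langle y-rV(p),\ x-r\iota(p)\rangle=\langle y,x\rangle-r\big(\langle y,\iota(p)\rangle+\langle x,V(p)\rangle\big)>0.$$

So $\Gamma\cup\{(x,y)\}$ is monotone, and none of its monotone extensions contains $(z,0)$.

Zero sets of maximal monotone operators are closed, and $\mathcal H$ is separable. Hence there are maximal monotone extensions $T_1,T_2,\dots$ of $\Gamma$ with $\bigcap T_i^{-1}(0)\subset Z$. We average their resolvents, following a device of Bruck [5]. The maps $J_i=(I+T_i)^{-1}$ are firmly nonexpansive and fix $0$. So $J=\sum_{i\geq1}2^{-i}J_i$ is firmly nonexpansive, and it is the resolvent of a maximal monotone operator $T$.

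For $(x,y)\in\Gamma$ we have $J_i(x+y)=x$ for all $i$. Hence $T\supset\Gamma$. If $0\in T(z)$, then $Jz=z$, so $\|z\|\le\sum2^{-i}\|J_iz\|$. Since $\|J_iz\|^2+\|z-J_iz\|^2\le\|z\|^2$, it follows that $J_iz=z$ for all $i$. Thus $z\in Z$. □

**Lemma 7.** For every $z\in Z$ there is a positive Radon measure $\mu$ on $M$ such that

$$z(p)=\int\kappa(d(p,q))\,d\mu(q) \tag{12}$$

and $\mu(\varphi_tE)=\mu(E)$ for all Borel sets $E$ and all $t\ge0$.

*Proof.* There are finitely supported positive measures $\mu_j$ with $\int\iota\,d\mu_j\to z$ and $\int V\,d\mu_j\to0$. In particular $\int\kappa(d(p,q))\,d\mu_j(q)\to z(p)$ for each $p$, so the numbers $\mu_j(B(p,r_0/2))$ are bounded. A subsequence of $\mu_j$ therefore converges vaguely to a Radon measure $\mu$. Since $\kappa$ has compact support, (12) holds.

If $f\in\mathcal H$ has compact support, then by (11)

$$\int Xf\,d\mu=\lim_j\Big\langle f,\int V\,d\mu_j\Big\rangle=0.$$

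By Theorem 1(a), it follows that $\int Xf\,d\mu=0$ for all $f\in C_c^\infty(M)$. The map $\varphi_t$ is a diffeomorphism onto an open set. For $f\in C_c^\infty(M)$, let $f_t$ be $f\circ\varphi_t^{-1}$ extended by zero. Then $f_t\in C_c^\infty(M)$ and $\partial_tf_t=Xf_t$. Hence $\int f_t\,d\mu$ does not depend on $t$, which is the asserted invariance. □

**Lemma 8.** If $z\in Z$ and $z\ne0$, then every maximum point of $z$ is recurrent.

*Proof.* Let $p$ be a maximum point and let $\mu$ be as in Lemma 7. Since $z\geq0$ and $z\neq0$, we have $z(p)>0$, and so $\mu(B(p,r_0))>0$.

Let $D$ be a closed ball centred at $p_*$ which contains $B(p,r_0)$. By (2), $\varphi_tD\subset D$. By Lemma 7, $\mu(D\setminus\varphi_tD)=0$. So the restriction of $\mu$ to $D$ is an invariant finite measure, and its support $S$ satisfies $\varphi_tS=S$.

By (2) and the Arzelà–Ascoli theorem, there are integers $n_i$, with $m_i=n_{i+1}-n_i\to\infty$, such that $\varphi_{n_i}$ converges uniformly on $S$. For $q\in S$ write $q=\varphi_{n_i}q_i$ with $q_i\in S$. Then

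$$d(\varphi_{m_i}q,q)=d(\varphi_{n_{i+1}}q_i,\varphi_{n_i}q_i)\to0.$$

Let $p'$ be a cluster point of $\varphi_{m_i}p$. By (2), $d(p',q)\le d(p,q)$ for all $q\in S$.

Suppose that $p'\ne p$. For every $q\in S\cap B(p,r_0)$, both points lie in $B(q,r_0)$. By the choice of $r_1$, they are joined by a unique minimal geodesic, and its midpoint $p''$ satisfies $d(p'',q)<d(p,q)$. Hence $\kappa(d(p'',q))>\kappa(d(p,q))$ for these $q$, which form a set of positive measure. For all other $q$ in the support of $\mu$ we have $\kappa(d(p,q))=0$. By (12), $z(p'')>z(p)$, which is impossible. So $p'=p$, and $p$ is recurrent. □

### 5.2 Convergence of the Proximal Sequence

Choose a starting point $z_0\in\mathcal H$ which is an everywhere positive function. One choice is $z_0=\sum2^{-j}\iota(q_j)$, with $\{q_j\}$ dense in $M$.

**Theorem 5.** Let $X$ be a monotone field with a singularity on a complete manifold $(M,g)$. Let $\iota$ and $z_0$ be as above, let $T$ be given by Lemma 6, and let $0<\lambda_k\le\tilde\lambda$. Then the proximal sequence (3) converges weakly to a point $z\ne0$. The set $C$ of points $p\in M$ which minimize $\|z-\iota(p)\|$ is nonempty and compact, and consists of recurrent points. Furthermore:

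1. If $X$ is strictly monotone or a gradient with respect to $g$, then every point of $C$ is a singularity of $X$.
2. If $(M,g)$ is a Hadamard manifold, then the centre of the smallest closed $g$-ball containing $C$ is a singularity of $X$.

*Proof.* The points $r\iota(p_*)$, $r\ge0$, are zeros of $T$. By Rockafellar's theorem and Lemma 6, $z_k$ converges weakly to a zero $z\in Z$. Monotonicity and (3) give

$$\langle z_k-z_{k+1},\ z_{k+1}-r\iota(p_*)\rangle\ge0\qquad\text{for all }r\ge0.$$

Letting $r\to\infty$, we get $z_{k+1}(p_*)\ge z_k(p_*)$. Hence $z(p_*)\ge z_0(p_*)>0$. Since $z$ vanishes at infinity, its set $C$ of maximum points is nonempty and compact. By Lemma 8, these points are recurrent.

If $X=\operatorname{grad}f$, then $f$ decreases strictly along nonconstant orbits. If $X$ is strictly monotone, the same holds for the $g$-distance to $p_*$, by the first variation formula. In both cases recurrent points are singularities. This proves item 1.

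For item 2, apply the monotonicity of $T$ to $(z,0)$ and $(\iota(p),V(p))$. By (11), this gives $Xz\le0$. So $z$ is nondecreasing along orbits, and $\varphi_tC\subset C$. Each $p\in C$ is a limit of points $\varphi_{t_i}p$ with $t_i\geq t$, and these lie in the compact set $\varphi_tC$. Therefore $\varphi_tC=C$.

In a Hadamard manifold, $C$ lies in a unique closed ball of least radius. Let $c$ be its centre. By (2) for the metric $g$, the ball of the same radius centred at $\varphi_tc$ contains $\varphi_tC=C$. Hence $\varphi_tc=c$ for all $t\geq0$, and $X(c)=0$. □

## 6 Conclusion

The smooth vector fields which a complete metric can make monotone are exactly the restrictions of maximal monotone operators to closed invariant submanifolds of a Hilbert space. Curvature can thus always be traded for dimension. Problem 1.1 shows that extra dimensions may be needed, and Subsection 4.4 shows that infinitely many may be needed.

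The correspondence concerns fields and their flows. We do not claim that it carries gradients to subdifferentials, or the intrinsic proximal sequence of [7] to the sequence (3). Two questions remain. One is whether the operator of Lemma 6 can be given by a usable formula. The other is whether finitely many dimensions always suffice for a single monotone field on a Hadamard manifold.
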